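# NEAR OPTIMAL UNIMODAL FITTING OF TWO DIMENSIONAL HISTOGRAMS IN QUASI-POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximation scheme is presented for fitting a unimodal function to a two dimensional histogram. Unimodal means that every upper level set is connected, with either four or eight neighbors per bin. For any histogram with $N$ bins and $M$ samples, a fit whose loss is within a factor $1+\epsilon$ of the minimum is found in $\exp(O(\epsilon^{-2}\log^{12}(N+M)))$ operations. The loss may be the relative entropy, the squared error or the absolute error. The same guarantee holds when any number of modes is allowed and each additional mode has a fixed price. The proof rests on a separator theorem whose bounds depend only logarithmically on the number of gray levels. For the squared and absolute err, exact fitting is NP-hard, and in three dimensions it is NP-hard to come within some constant factor. The scheme is a complexity result and is not proposed as a practical method.

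## 1. Introduction.

A histogram has one mode if some unimodal law explains it well. Delon, Desolneux, Lisani and Petro [9] built an automatic segmentation of one dimensional histograms on this idea. They compare the counts on an interval with the closest monotone or unimodal histogram, which is easy to compute [21].

Flenner, Hewer and Kenney [12] carried the Helmholtz principle over to two dimensions, but had to leave the unimodal hypothesis behind. They also found a direct optimization over families of modes too large to attempt. Their algorithm searches only the shapes of the Fast Level Set Transform, and it decides whether to merge peaks by comparisons within that tree. Two questions remain. Can the closest unimodal histogram be found in two dimensions? Can the merging of peaks be decided by optimizing one global criterion?

The difficulty is combinatorial. A secondary peak can be cut down, joined to higher ground by a ridge, or partly cut and partly joined. Ridges may take any route, and one ridge may serve many peaks of different heights. The related literature is reviewed next.

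Agarwal, Phillips and Sadri [2] formulate unimodal regression on planar graphs and give algorithms for paths and trees. Bauer, Lange and Wardetzky [6] remove extrema optimally on surfaces when the error is measured in the supremum norm. Gray, Kammer, Löffler and Silveira [14] treat heights that are confined to intervals. None of these results controls a sum of errors over a grid.

With the sign reversed, the problem is the removal of pits from a terrain. Soille [20] combines filling and carving to reduce the total change. Silveira and van Oostrum [19] show that carving alone is NP-hard on polyhedral terrains, and they approximate it in polynomial time within a factor logarithmic in the number of pits. This is the closest earlier guarantee. No constant factor appears to be known, even in quasi-polynomial time, and no guarantee appears to be known when heights may move in both directions.

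With two gray levels the problem is close to the prize-collecting Steiner tree problem, which has an approximation scheme on planar graphs [5]. With many levels it resembles the priority Steiner tree problem, which is hard to approximate within any constant on general graphs [8]. The planar schemes rely on a single metric. Here every level has its own.

This paper answers both questions up to a factor $1+\epsilon$, in quasi-polynomial time and for every histogram. The criterion for the second question is the loss of the fit plus a price for each additional mode. Upper level sets are allowed to have holes, unlike the shapes of [12].

Several ideas are borrowed.

- Portals and patching come from Arora [4].
- Guessing a separator with a short description, and controlling it by sampling, follows [1, 18].
- The floor of Section 2.2 plays the role of the reduction in [5]. It is analyzed by ball packing of the kind used for greedy Steiner trees [16].
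- Lemma 2.7 is a discrete form of arguments of Gromov [15] and Papasoglu [17].

The main new step is Lemma 4.2. A separator that follows a ridge must change course whenever it meets a much higher one. The lemma shows that, with suitably chosen scales, this happens only $O(\log^2N)$ times, however many levels there are.

Section 2 states the result and prepares two tools. Section 3 presents the algorithm, and Section 4 proves the splitting theorem on which it depends. Section 5 contains the hardness results. Two supporting proofs are placed in the Appendix.

## 2. Preliminaries.

### 2.1. Modes and losses.

Let $V=\{1,\dots,L_1\}\times\{1,\dots,L_2\}$ be the set of bins, with $L_1,L_2\ge2$ and $N=|V|$. Four or eight connectivity is fixed throughout. For $Q\subset V$, the set $Q^+$ consists of $Q$ and its neighbors. The data are a function $h:V\to\mathbb R$.

**Definition 2.1.** A *mode* of $g:V\to\mathbb R$ is a component of an upper level set $\{g\ge t\}$ on which $g$ is identically $t$. The number of modes is $\mu(g)$. The function is *unimodal* if $\mu(g)=1$, or equivalently if all its nonempty upper level sets are connected.

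**Definition 2.2.** Let $\Lambda\subset\mathbb R$ be a finite set of *levels* that contains the values of $h$, and let $p,A\ge1$. Losses $\ell_v:\Lambda\to[0,\infty]$ are *$(p,A)$-regular* if $\ell_v$ is nonincreasing up to $h(v)$, is nondecreasing afterwards, and satisfies
$$\ell_v(t)\ge|t-h(v)|^p\ \text{ for all }t,\qquad \ell_v(t)\le A\,(t-h(v))^p\ \text{ for }t\ge h(v).$$

Write $\ell_v=\ell_v^-+\ell_v^+$, where $\ell_v^-$ vanishes above $h(v)$ and $\ell_v^+$ vanishes below it. For an integer $k\ge1$ and a price $z\in(0,\infty]$, define
$$J(g)=\sum_{v\in V}\ell_v(g(v))+z\,(\mu(g)-k)_+,\tag{1}$$
with $\infty\cdot0=0$. Unimodal fitting is the case $k=1$, $z=\infty$. Put $n=N+|\Lambda|$. Arithmetic on real numbers, including powers and logarithms, is counted at unit cost. Implied constants depend only on $p$ and $A$.

**Theorem 2.3.** *For $(p,A)$-regular losses and $0<\epsilon\le1$, a deterministic algorithm finds $g:V\to\Lambda$ with*
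$$J(g)\le(1+\epsilon)\min_{g':V\to\Lambda}J(g')$$
*in $N^k\exp(O(\epsilon^{-2}\log^{12}n))$ operations.*

The one sided problem on a grid is included, since $\ell_v^-$ may be infinite. For the usual losses the levels need not be prescribed.

**Corollary 2.4.** *Let $h$ be a histogram of $M$ samples, and let $\ell_v(t)$ be one of*
$$|t-h(v)|,\qquad (t-h(v))^2,\qquad h(v)\log\frac{h(v)}t-h(v)+t.$$
*A function whose value of $J$ is within a factor $1+\epsilon$ of the minimum over all $g:V\to[0,\infty)$ can be found in $N^k\exp(O(\epsilon^{-2}\log^{12}(N+M)))$ operations.*

*Proof.* Call a component of $\{g=t\}$ a flat zone. The function $\mu$ is lower semicontinuous, so a minimizer exists. Take one with the fewest flat zones.

The value on a zone can be moved, without increasing $\mu$, until it meets the value of an adjacent zone. By convexity it therefore minimizes the loss of that zone. Thus it is the mean of $h$ on the zone or, for the first loss, a median that may be taken to be a value of $h$. The levels $a/b$, with integers $0\le a\le M$ and $1\le b\le N$, are sufficient.

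The first two losses are regular. For $h(v)>0$ and $u=\sqrt{t/h(v)}$, the third equals
$$h(v)\big[(u-1)^2+2(u-1-\log u)\big].$$
For $h(v)=0$ it equals $t$. It is therefore $(2,2)$-regular after the levels and the counts are replaced by their square roots. This change preserves modes. ∎

Rescaling $g$ to total mass $M$ does not increase the third loss. That loss is then $M$ times the relative entropy of $h/M$ with respect to $g/M$, which is the Höeffding exponent of [12]. Its minimizer over unimodal functions is the multinomial maximum likelihood estimate.

### 2.2. A floor under the solution.

For $O\subset V$ with $1\le|O|\le k$, let $J_O(g)$ be the total loss plus $z$ times the number of modes disjoint from $O$. Then $J(g)=\min_OJ_O(g)$. The algorithm tries every $O$. For the analysis, fix an optimal pair $(O,g^*)$ and put $J^*=J_O(g^*)$.

The first step finds heights below which the fit need not go. At level $t$, give the edge $uv$ the length $(t-h(u))_+^p+(t-h(v))_+^p$. Let $d_t$ be the resulting distance and $B_t(v,R)$ its closed balls. This distance increases with $t$.

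If $t^-$ is the level preceding $t$, put $y_u(t)=(h(u)-t^-)^p$ when $h(u)\ge t$, and $y_u(t)=0$ otherwise. This is a lower bound on the loss of placing $u$ below $t$, and it decreases with $t$.

**Definition 2.5.** Let $\theta\ge1$. A level $t\le h(v)$ is *safe* for $v$ if it is the lowest level, or if
$$\sum_{u\in B_t(v,R)}y_u(t)\ge\theta R\qquad\text{whenever }0<R<\min\{z,d_t(v,O)\}.$$
The *floor* $f(v)$ is the highest safe level.

The floor can be computed in polynomial time, and $f\le h$.

**Lemma 2.6.**

1. *$\sum_v(h(v)-f(v))^p=O(\theta\log N)\,J^*$.*
2. *There is a function $g:V\to\Lambda$ with $g\ge f$ and $J_O(g)\le(1+O(\theta^{-1}\log N))J^*$.*

*Proof.* (1) Suppose $f(v)<h(v)$, and let $t_v$ be the level following $f(v)$. It is unsafe, so some radius $R_v$ violates Definition 2.5. Also $(h(v)-f(v))^p=y_v(t_v)$. The bins with $g^*(v)<t_v$ contribute at most $J^*$ to the sum.

For every other such bin, put $B_v=B_{t_v}(v,R_v/3)$. Mark one bin in each mode of $g^*$ that is disjoint from $O$. A path in $\{g^*\ge t_v\}$ leads from $v$ to $O$ or to a marked bin. There are two possibilities.

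- The ball $B_v$ contains a marked bin, whose price is $z>R_v$.
- The path leaves $B_v$. Its edges with an end in $B_v$ then have total length at least $R_v/3$.

An edge $uu'$ of the path has length at most $\ell^+_u(g^*(u))+\ell^+_{u'}(g^*(u'))$. Degrees are at most eight, and an edge has an end in at most two disjoint balls. Hence every family of disjoint balls $B_v$ satisfies $\sum R_v\le48J^*$.

Consider the bins whose radii lie in one interval $[2^j,2^{j+1})$. Examine them in increasing order of $t_v$, and select a bin if its ball misses the balls already selected. For each examined $v$ there is a selected $u$ with $t_u\le t_v$ and
$$d_{t_u}(u,v)\le (R_u+R_v)/3\le R_u.$$
Since $y_v(t_v)\le y_v(t_u)$, these bins contribute at most $\sum_u\theta R_u\le48\theta J^*$.

All radii are at most $48J^*$. The bins with $R_v\le48J^*/N$ contribute at most $48\theta J^*$, because $y_v(t_v)<\theta R_v$. Only $O(\log N)$ intervals remain.

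(2) Begin with $g=g^*$ and examine the bins in decreasing order of $f$. If $g(v)<t=f(v)$, put
$$R_v=\min\{z,\ d_t(v,O\cup\{g\ge t\})\}.$$
If the distance attains the minimum, replace $g$ by $\max(g,t)$ on a shortest path to that set. Every resulting mode that avoids $O$ contains an earlier mode, so no new price is paid. Otherwise raise $v$ alone, which adds at most one such mode. In both cases $J_O$ grows by at most $AR_v$.

If $R_v>0$, then $g^*<t$ on $B_t(v,R_v/3)$. Since $t$ is safe, the loss of $g^*$ on this ball is at least $\theta R_v/3$.

Balls whose radii lie in one dyadic interval are disjoint. Indeed, if $v$ precedes $v'$ and their balls meet, then $d_{f(v')}(v',v)<R_{v'}$, although $g(v)\ge f(v')$ by the time $v'$ is examined. Each interval therefore contributes at most $3J^*/\theta$ to $\sum R_v$. Every radius is at most $3J^*/\theta$, and the radii below $3J^*/(\theta N)$ have at most this sum. The claim follows. ∎

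### 2.3. Separators made of few segments.

The segments in the next lemma may cross one another arbitrarily. The proof is given in the Appendix.

**Lemma 2.7.** *Let $T$ be a triangulation of the sphere and let $U$ be a nonempty set of its vertices. Call certain connected subgraphs segments, including every single edge. Suppose there are $K$ vertices, called hubs, such that every vertex is joined to a hub within a union of at most $r$ segments, where $r\ge1$. Then there are $O(r\sqrt K)$ segments such that, once their vertices are removed, no component contains more than half of $U$.*

## 3. Splitting a fitting problem.

Having few modes becomes a local condition once ties are broken. Write $\Lambda=\{t_1<t_2<\cdots\}$. A *label* is a real number $a\in[1,|\Lambda|+1)$, and its level is $\bar a=t_{\lfloor a\rfloor}$. A function of the level is applied to a label through $\bar a$. Let $b_0(v)$ be the integer label of $f(v)$, and put
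$$c_v(t)=(t-f(v))_+^p,\qquad c_t(P)=\sum_{v\in P}c_v(t).$$
Since $f\le h$, one has $\ell_v^+\le Ac_v$.

**Definition 3.1.** A *task* is a triple $\tau=(U,D,b)$, where $U,D\subset V$ and $b\ge b_0$ is a label function. A *solution* is a label function $g\ge b$. A bin is *active* if it belongs to $U\cup D$ or satisfies $g(v)>b(v)$. A *peak* is an active bin outside $O$ that has no neighbor with a larger label. If there are $q$ peaks, put
$$J_\tau(g)=\sum_{v\in U}\ell_v^-(g(v))+\sum_{v\text{ active}}\ell_v^+(g(v))+zq,\qquad W_\tau(g)=\sum_{v\text{ active}}c_v(g(v))+zq.$$
The solution is *generic* if the labels of the active bins are distinct and are not integers.

A task is responsible for the bins of $U\cup D$. At every other bin it may rely on the label $b$ free of charge, because another task is responsible for that bin.

**Lemma 3.2.** *Let $\tau_0=(V,\emptyset,b_0)$. Every solution satisfies $J_O(\bar g)\le J_{\tau_0}(g)$. Every function from $V$ to $\Lambda$ that is at least $f$ equals $\bar g$ for some generic solution $g$ whose peaks correspond one to one to the modes disjoint from $O$.*

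*Proof.* In a mode disjoint from $O$, a bin with the largest label is a peak. Conversely, choose one bin in each flat zone. Take it in $O$ if possible, and otherwise next to a higher zone if possible. Assign labels that increase along a spanning tree of the zone toward this bin. ∎

For each level $t$ and each pair of bins, fix a path between them that minimizes $c_t$. The *catalogue* $\mathcal Q$ consists of the initial portions of these paths and all single edges. Its size is polynomial in $n$.

For $Z\subset V$, delete every edge with both ends in $Z^+$. The components that remain are the *blocks* of $Z$.

**Definition 3.3.** A *split of size $m$* of $\tau=(U,D,b)$ consists of the following data.

1. At most $m$ catalogue paths, with union $Z$, such that no block of $Z$ contains more than half of $U$.
2. A set $X$ of at most $m$ bins, called *portals*. Each portal has a label $b'(v)\ge b(v)$ and an assigned side, 1 or 2.

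A fixed greedy rule divides the blocks between two sides, each containing at most two thirds of $U$. The portals are then moved to their assigned sides, which gives a partition $V=V_1\cup V_2$. With $b'=b$ outside $X$, the two subtasks are
$$\tau_i=(U\cap V_i,\ (D\cup X)\cap V_i,\ b').$$

**Lemma 3.4.** *If $g_i$ solves $\tau_i$, then $g=\max(g_1,g_2)$ solves $\tau$, and $J_\tau(g)\le J_{\tau_1}(g_1)+J_{\tau_2}(g_2)$.*

*Proof.* Let $v$ be active for $g$. There is an $i$ such that $v$ is active for $g_i$ and $g_i(v)=g(v)$. This is clear if $g(v)>b'(v)$. Otherwise $v\in U\cup D\cup X$, and the side containing $v$ will do. If $v$ is a peak of $g$, it is a peak of this $g_i$. Finally, $\ell_v^-$ is nonincreasing. ∎

**Lemma 3.5.** *A solution minimizing $J_\tau$ can be found in $3^{|U\cup D|}n^{O(1)}$ operations.*

This is a reduction to a Steiner problem, given in the Appendix. The following theorem is proved in Section 4.

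**Theorem 3.6.** *For $0<\beta\le1$ there is an integer $m=O(\beta^{-1}\log^7n)$ with the following property. Let $g$ be a generic solution of a task $\tau$ with $|U|\ge2$, and let $W_\tau(g)<W<\infty$. Then there are a split of size $m$ and generic solutions $g_1,g_2$ of its subtasks such that*
$$J_{\tau_1}(g_1)+J_{\tau_2}(g_2)\le J_\tau(g)+A\beta W,\qquad W_{\tau_1}(g_1)+W_{\tau_2}(g_2)\le W_\tau(g)+\beta W.$$

### 3.1. The fitting algorithm.

An increasing bijection of the labels that fixes the integers and the values of $b$ changes no cost. Only the order of the portal labels, relative to these numbers and to each other, therefore matters. One representative of each order is tried, so there are $n^{O(m)}$ splits to examine.

```
Unimodal Fitting Algorithm
1: FOR each set O of between 1 and k bins
2:     CALCULATE the floor f and CALL Solve(V, ∅, b0).
3: output → the levels of the result with the least value of J.

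Solve(U, D, b)
4: IF |U| ≤ 12m, RETURN an optimal solution (Lemma 3.5).
5: FOR each split of size m
6:     CALL Solve on both subtasks and take the pointwise maximum.
7: RETURN the best of these solutions.
```

*Proof of Theorem 2.3.* When $|U|>12m$, both subtasks satisfy
$$|U\cap V_i|\le\tfrac23|U|+m\le\tfrac34|U|.$$
Suppose $|U|\le12m(4/3)^d$, and let $g$ be generic with $J_\tau(g)<\infty$. Then the solution returned for $\tau$ costs at most
$$J_\tau(g)+A\big((1+\beta)^d-1\big)W_\tau(g).\tag{2}$$
This is immediate in line 4. The induction step applies Theorem 3.6 and Lemma 3.4, and then lets $W$ decrease to $W_\tau(g)$.

Choose $\theta=C\epsilon^{-1}\log N$, with $C$ so large that Lemma 2.6(2) gives a function of cost at most $(1+\epsilon/2)J^*$. Let $g$ be the generic solution of $\tau_0$ obtained from it by Lemma 3.2. By Lemma 2.6(1),
$$W_{\tau_0}(g)\le2^p\Big(J_O(\bar g)+\sum_v(h(v)-f(v))^p\Big)=O(\epsilon^{-1}\log^2N)\,J^*.$$
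The depth is $d=O(\log N)$. If $\beta$ is a sufficiently small multiple of $\epsilon^2/\log^3N$, the second term of (2) is at most $\epsilon J^*/2$. Lemma 3.2 now gives the approximation guarantee.

For this choice, $m=O(\epsilon^{-2}\log^{10}n)$. Each $O$ requires $n^{O(md)}$ calls, and $|U\cup D|=O(md)$ in line 4. The operation count follows. ∎

## 4. Proof of the splitting theorem.

Fix $\tau$, $g$ and $W$. Let $\kappa\ge1$ be a parameter to be chosen, and put
$$x_0=W/\kappa,\qquad\delta=1/(5\log_2N).$$
The *scales* are the numbers $x_02^{-j}$ with $0\le j\le\lceil\log_2N\rceil$. The smallest is denoted by $x_{\min}$.

### 4.1. Groups.

For every active bin that is neither a peak nor in $O$, choose a neighbor with a larger label as its *parent*. The links to active parents form a forest on the active bins. Each root is in $O$, is a peak, or has an inactive parent. In the last case it is adjacent to a bin where $b$ exceeds its label. The *cost* of a set of active bins is $\sum c_v(g(v))$.

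An *escape* from an active bin $v$ is a path starting at $v$. It costs $c_{g(v)}$ of the path, plus $z$ unless it ends in $O$ or next to a bin with $b>g(v)$. Let $\rho(v)$ be the least cost of an escape.

The scale $x(v)$ of $v$ is the largest scale not exceeding $\delta\rho(v)$, or $x_{\min}$ if there is none. Thus
$$x(v)\le\delta\rho(v)\ \text{ if }x(v)>x_{\min},\qquad \rho(v)<2x(v)/\delta\ \text{ if }x(v)<x_0.\tag{3}$$

For each scale $x>x_{\min}$, divide the forest into connected *pieces* by working from the leaves upward. At a bin $v$, merge $v$ with the open pieces of its children if their total cost is at most $x$. Otherwise close those pieces and close $\{v\}$. Every piece is a single bin or has cost at most $x$. At scale $x_{\min}$ all pieces are single bins.

A *group* is a nonempty set of the form $\{v\in\Pi:x(v)=x\}$, where $\Pi$ is a piece at scale $x$. Its *weight* is $x$, and its *site* is its member with the largest label. The groups partition the active bins.

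**Lemma 4.1.** *The total weight of the groups is $O(W\log N)$. If $v$ is not the site $s$ of its group, then $x(v)>x_{\min}$, and some path $P$ from $v$ to $s$ has $c_{g(v)}(P)\le x(v)$.*

*Proof.* Fix $x>x_{\min}$. Each closing operation produces at most nine pieces and uses up a cost greater than $x$. A tree of cost $w>x$ therefore has at most $10w/x$ pieces.

Suppose a tree of cost at most $x$ contains a bin $v$ of scale $x$. Then $\rho(v)\ge5x$ by (3), while the path to the root has $c_{g(v)}$ at most $x$. Hence the root is a peak and $z\ge x$. Such a tree is a single piece and contributes at least $x$ to $W_\tau(g)$.

The groups of scale $x$ thus have total weight at most $10W$. Those of scale $x_{\min}$ have total weight at most $Nx_{\min}\le W$.

For the last statement, the piece containing $v$ and $s$ is not a single bin, so it costs at most $x(v)$. All labels on the tree path from $v$ to $s$ are at least $g(v)$. ∎

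### 4.2. Admissible paths.

Let $Q\in\mathcal Q$ and $t\in\Lambda\cup\{-\infty\}$, with $c_{-\infty}=0$. A group *obstructs* $(Q,t)$ if one of its members lies in $Q^+$ and has level above $t$.

Call $Q$ *admissible* if, for some $t$, one has $c_t(Q)\le3^px_0$ and the groups obstructing $(Q,t)$ have total weight at most $18x_0$. Every single edge is admissible, with $t=-\infty$.

**Lemma 4.2.** *There are $K=O(\kappa\log^2n)$ bins, called hubs, such that every bin is joined to a hub within a union of $O(\log^2N)$ admissible paths.*

*Proof.* There are polynomially many pairs $(Q,t)$. Sample groups with probability proportional to their weights. By Lemma 4.1 and a union bound, one can *mark* $O(\kappa\log^2n)$ groups so that every pair whose obstructing weight exceeds $x_0$ is obstructed by a marked group. The hubs are the sites of the marked groups and one arbitrary fixed bin.

Suppose $P\in\mathcal Q$ and $c_t(P)\le3^px_0$. To *follow* $(P,t)$, move along $P$ until the current bin equals or adjoins a member $v'$ of a marked group with level above $t$, and then step to $v'$. If this never happens, move to the end of $P$.

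Without its last bin, the portion traversed is obstructed by weight at most $x_0$. The last bin adds at most $9x_0$. Following a pair therefore uses at most two admissible paths.

From the given bin, follow a catalogue path to the fixed hub with $t=-\infty$. Either that hub is reached, or a member $v_1$ of a marked group is reached.

Suppose that $v_i$ has been reached and is not the site of its group. Write $a_i$ for its level, $x_i=x(v_i)$ and $\rho_i=\rho(v_i)$. Let $P_i$ be the catalogue path at level $a_i$ from $v_i$ to its site. By Lemma 4.1 and (3),
$$c_{a_i}(P_i)\le x_i\le\min\{x_0,\delta\rho_i\}.$$
Follow $(P_i,t)$, where $t$ is the largest level not exceeding $a_i+(2x_0/|P_i|)^{1/p}$. Minkowski's inequality gives $c_t(P_i)\le3^px_0$. Either the site is reached, or a bin $v_{i+1}$ is reached with
$$(a_{i+1}-a_i)^p>2x_0/|P_i|.\tag{4}$$
Stop on reaching a site. It remains to bound the number of steps $i$ for which both $P_i$ and $P_{i+1}$ are defined.

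One escape from $v_i$ runs along $P_i$ to $v_{i+1}$ and then uses the best escape of $v_{i+1}$ at the lower level $a_i$. Hence $\rho_i\le x_i+\rho_{i+1}$, so
$$\rho_{i+1}\ge(1-\delta)\rho_i.\tag{5}$$

Call step $i$ a *climb* if $P_{i+1}$ contains a bin with $f>a_i$. If it is not a climb, then by (4) every bin of $P_{i+1}$ costs more than $2x_0/|P_i|$ at level $a_{i+1}$. The whole path costs at most $x_0$, so $|P_{i+1}|<|P_i|/2$. There are consequently at most $\log_2N$ such steps in succession.

At a climb, the two paths contain an escape from $v_i$ that pays no price. Thus
$$\rho_i\le x_i+x_{i+1}\le\min\{2x_0,\ \delta\rho_i+\delta\rho_{i+1}\}.$$
In particular $\rho_{i+1}\ge4\rho_i$. By (5), the steps before the next climb reduce $\rho$ by a factor no smaller than $(1-\delta)^{\log_2N}\ge4/5$. So $\rho_i$ at least doubles from one climb to the next. At every climb it lies between $x_{\min}$ and $2x_0$. There are therefore $O(\log N)$ climbs and $O(\log^2N)$ steps. ∎

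**Lemma 4.3.** *There are $m_0=O(\sqrt\kappa\log^3n)$ admissible paths, with union $Z$, such that no block of $Z$ contains more than half of $U$.*

*Proof.* Add a vertex at the center of each unit square of the grid and join it to the four corners. Add one exterior vertex and join it to the boundary bins. Together with the horizontal and vertical edges, this triangulates the sphere. A diagonal step is drawn through the center of its square.

Apply Lemma 2.7 with the admissible paths and the single edges of the triangulation as segments, and with the hubs of Lemma 4.2. If a selected single edge ends at a center, replace it by a side of that square through its other end. If it ends at the exterior vertex, replace it by a boundary edge through its other end. Let $Z$ be the union of the resulting admissible paths.

Every removed bin lies in $Z$, and all four corners of a removed center lie in $Z^+$. An edge of the grid with an end outside $Z^+$ therefore passes through no removed vertex. Each block is a single bin or lies in one component supplied by Lemma 2.7. ∎

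### 4.3. The fence.

The portals $X$ will be active bins, with $b'(v)=g(v)$. A *patch* is a label function $F$ defined on part of $V$ and equal to $-\infty$ elsewhere. A bin in its domain is *loose* if it is outside $O$ and has no neighbor at which $\max(F,b')$ exceeds $F(v)$. The cost of the patch is
$$c(F)=\sum_vc_v(F(v))+z\cdot\#\{\text{loose bins}\}.$$
The cost of a pointwise maximum of patches is at most the sum of their costs.

An active bin $v$ is *shielded* if it is a portal, if $F(v)\ge g(v)$, or if $\max(F,b')>g(v)$ at one of its neighbors.

**Lemma 4.4.** *There are at most $19m_0$ portals and a patch $F$, with $c(F)=O(m_0x_0/\delta)$, that shield every active bin of $Z^+$. Each finite value $F(v)$ either equals the label $g(v)$ of an active bin $v$ or is a new noninteger label used only once.*

*Proof.* Below, "just under" and "just over" a label refer to new labels so close to it that no integer and no other value of $g$ or $b$ lies between. Consider one of the $m_0$ paths $Q$, with a level $t$ that makes it admissible.

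*Low bins.* Among the active bins of $Q^+$ with level at most $t$, if there are any, let $s$ have the largest label. Make $s$ a portal. Give $Q\setminus\{s\}$ labels just under $g(s)$ that increase toward $s$ along a spanning tree of $Q\cup\{s\}$. This patch has no loose bins and costs at most $c_t(Q)\le3^px_0$. Since $g$ is generic, it shields all the low bins.

*High bins.* Every other active bin of $Q^+$ belongs to an obstructing group. Let such a group have weight $x$, site $s$ and piece $\Pi$.

The set $\{u\in\Pi:g(u)\ge g(s)\}$ is connected, because labels increase toward the top of $\Pi$. Give its bins other than $s$ labels just under $g(s)$, increasing toward $s$. Keep the label $g(u)$ on the rest of $\Pi$. These labels contribute at most $x$ to the cost, and they shield all members other than $s$. The site is treated in one of two ways.

- If $x=x_0$, make $s$ a portal.
- If $x<x_0$, give $s$ the label $g(s)$, and place increasing labels just over $g(s)$ along its cheapest escape. Only the last bin of the escape can be loose, and only if the escape pays $z$. By (3), the added cost is at most $2x/\delta$.

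No other bin is loose. The group is thus shielded at cost at most $3x/\delta$.

The obstructing groups have total weight at most $18x_0$, so at most 18 of them create portals. Take the maximum of all the patches, over all $m_0$ paths. ∎

*Proof of Theorem 3.6.* Use the paths of Lemma 4.3 and the portals of Lemma 4.4. If a portal has a parent that is not a portal, assign it to the side of that parent. Assign the other portals arbitrarily. Define
$$g_i=\max(b',F,g)\ \text{ on }V_i,\qquad g_i=\max(b',F)\ \text{ elsewhere.}$$
Let $v$ be active for $g_i$. There are two cases.

If $g_i(v)=F(v)$, then $v$ can be a peak only if it is loose. Its contribution to $W_{\tau_i}$ is charged to $c(F)$.

If $g_i(v)>F(v)$, then $v\in V_i$, $v$ is active for $g$, and $g_i(v)=g(v)$. It will be shown that $v$ is not a new peak. Suppose $v$ has a parent $u$. If $u\in V_i$ or $u$ is a portal, then $g_i(u)\ge g(u)>g(v)$. Otherwise $v$ is not a portal either, by the choice of sides. The edge $uv$ then joins different blocks, so $v\in Z^+$ and $v$ is shielded. Since $F(v)<g(v)$, the bin $v$ has a neighbor at which $g_i$ is larger.

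Every term of $W_\tau(g)$ is therefore inherited by at most one side, and
$$W_{\tau_1}(g_1)+W_{\tau_2}(g_2)\le W_\tau(g)+2c(F).$$
Moreover $g_i\ge g$ on $U\cap V_i$ and $\ell_v^+\le Ac_v$. The same accounting gives
$$J_{\tau_1}(g_1)+J_{\tau_2}(g_2)\le J_\tau(g)+2Ac(F).$$
The two cases and Lemma 4.4 also show that $g_1$ and $g_2$ are generic.

Finally, $c(F)=O(W\kappa^{-1/2}\log^4n)$. Choose $\sqrt\kappa=C\beta^{-1}\log^4n$ with $C$ large. Then $2c(F)\le\beta W$, and the size of the split is at most $19m_0=O(\beta^{-1}\log^7n)$. ∎

## 5. Limits of the method.

The next result explains why an approximation is sought and why the dimension matters. Both reductions are of a standard Steiner type; compare [7, 19].

**Theorem 5.1.** *Consider unimodal fitting with the absolute or squared error, for histograms with polynomially bounded counts.*

1. *In two dimensions, computing the minimum is NP-hard for four and for eight connectivity.*
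2. *In three dimensions, with 6, 18 or 26 neighbors, there is an $\epsilon_0>0$ such that approximating the minimum within $1+\epsilon_0$ is NP-hard.*

*Proof.* Let $w$ be a sufficiently large polynomial in the size of the instance being reduced, and put $\eta=w^{-1/3}$.

(1) Finding the length $L$ of a shortest rectilinear Steiner tree for $q$ points with polynomially bounded integer coordinates is NP-hard [13], and $L$ is an integer. For eight connectivity, first apply $(x,y)\mapsto(x+y,x-y)$, which turns the $\ell^1$ metric into the $\ell^\infty$ metric. Multiply the coordinates by $w^3$. Put $h=1$ on a square of side $w^2$ around each point, and $h=0$ elsewhere.

Raising a shortest tree to height 1 costs at most $w^3L$. A better fit must reach $1-\eta$ on every square, since $w^4\eta^2>w^3L$. Its upper level set at $1-\eta$ then connects the squares. This set has at least $w^3L-O(qw^2)$ bins outside them, and each costs at least $(1-\eta)^2$. The minimum divided by $w^3$ is therefore within $1/3$ of $L$.

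(2) Minimum vertex cover in cubic graphs is APX-hard [3]. Given such a graph with $q$ vertices, form its vertex–edge incidence graph, and add a root linked to all the vertex nodes. The terminals are the root and the edge nodes. A smallest tree joining them has $L=3q/2+\nu$ links, where $\nu\ge q/2$ is the size of a minimum cover. Hence $L$ is NP-hard to approximate within some constant.

Represent node $i$ by a vertical column over $(4i,0)$, from height 0 to four times the number of links. Draw link number $j$, between nodes $i$ and $i'$, in the horizontal plane at height $4j$. Its route passes from $(4i,0)$ through $(4i,w)$ and $(4i',w)$ to $(4i',0)$. Extend each terminal column downward by $w^2$ bins. Put $h=w^2+1$ on terminal columns, $h=w^2$ on the other columns and on the links, and $h=0$ elsewhere.

Raising a smallest tree by 1 costs $2wL+O(q^2)$. A better fit must reach $w^2+1-\eta$ on every terminal column, since $w^2\eta^2\gg wL$. It cannot reach that value on an empty bin, which would cost at least $w^2$. Its upper level set at that value therefore traverses at least $L$ links, at a cost of at least $(1-\eta)^2(2w-O(1))L$. The minimum is $2wL(1+o(1))$. ∎

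Theorem 2.3 thus has no three dimensional counterpart unless every problem in NP can be solved in quasi-polynomial time.

## 6. Conclusions.

The closest unimodal function to a two dimensional histogram can be approximated to any fixed relative accuracy in quasi-polynomial time. The same holds for the fit that optimally trades loss against a price per mode. The search covers all functions on the grid, so ridges and level sets are not restricted to those present in the data.

The method falls short of polynomial time, and its exponents exclude practical use. No experiments are reported. Whether a polynomial time approximation scheme exists is left open, as is the version in which the upper level sets must also be free of holes.

## Appendix.

### A.1. Proof of Lemma 2.7.

Assign every vertex to a hub that it reaches within $r$ segments. Form a graph $\Gamma$ on the hubs by joining two of them when they are assigned to adjacent vertices. Each edge of $\Gamma$ is realized by at most $2r+1$ segments. Put $R=\lceil\sqrt K\rceil$.

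*Clusters.* Let $S$ be a smallest set of hubs such that every component of $\Gamma-S$ lies in a ball of $\Gamma$ of radius $2R$. Fix a hub $a$. For some $j\in(R,2R]$, at most $K/R\le R$ hubs are at distance exactly $j$ from $a$. Add these hubs to $S$, and delete from $S$ all hubs nearer to $a$. The defining property of $S$ is preserved.

By minimality, at most $R$ members of $S$ lie within distance $R$ of $a$. If $a\in S$, its component in the graph induced on $S$ therefore stays within distance $R$ of $a$.

Call the components induced on $S$ and on its complement *clusters*. Each lies in a ball of radius $2R$, and one such ball is fixed for each. The hubs assigned to the corners of a triangle are pairwise equal or adjacent, so they belong to at most two clusters.

*Cycles.* All chains have coefficients modulo 2. For each vertex $v$, choose a walk $\gamma_v$, contained in $O(rR)$ segments, from $v$ to the center of the ball of its cluster. For each pair of distinct clusters $a,a'$ joined by an edge of $T$, fix one such edge $uv$ and put $\lambda_{aa'}=\gamma_u+uv+\gamma_v$. Put $\lambda_{aa}=0$.

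For an edge $e=uv$ whose ends belong to the clusters $a$ and $a'$, the chain
$$\zeta_e=\gamma_u+e+\gamma_v+\lambda_{aa'}$$
is a cycle. Let $Z_e$ be the vertex set of the $O(rR)$ segments used to construct it. A triangle $\Delta$ meets at most two clusters, so
$$\sum_{e\subset\Delta}\zeta_e=\partial\Delta.$$

*Contradiction.* Suppose that, for every $\Delta$, removing $\bigcup_{e\subset\Delta}Z_e$ leaves a component with more than half of $U$. Then each $T-Z_e$ has a unique such component $C_e$.

The cycle $\zeta_e$ bounds two complementary sets of triangles. All triangles with a corner in $C_e$ belong to the same one. Let $\Phi_e$ be the other.

For each $\Delta$, the chain $\Delta+\sum_{e\subset\Delta}\Phi_e$ has no boundary. It is therefore zero or the whole sphere. Take a vertex in the large component left by the removal of $\bigcup_{e\subset\Delta}Z_e$. This vertex lies in all three sets $C_e$ and is not a corner of $\Delta$. The triangles around it are absent from the chain, so the chain is zero.

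Now sum the identities $\Delta=\sum_{e\subset\Delta}\Phi_e$ over all triangles. The left side is the whole sphere. The right side vanishes, because every edge lies in two triangles. This is a contradiction, so some $\bigcup_{e\subset\Delta}Z_e$ is the required separator. ∎

### A.2. Proof of Lemma 3.5.

In a digraph with nonnegative arc costs, a cheapest in-tree joining $j$ terminals to a sink can be found in $3^j$ times a polynomial number of operations [10, 11].

Let $\mathcal L$ consist of the integer labels and the values of $b$. Form a digraph on $V\times\mathcal L$, with a sink and one terminal $\hat v$ for each $v\in U\cup D$. The arcs are as follows.

- The arc $(v,a)\to(v,a')$, for $a<a'$, is free.
- The arc $(v,a)\to(u,a)$, for a neighbor $u$, costs $\ell_v^+(a)$.
- The arc from $(v,a)$ to the sink costs $\ell_v^+(a)$, plus $z$ unless $v\in O$ or $v$ has a neighbor with $b>a$.
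- The arc $\hat v\to(v,a)$, for $a\ge b(v)$, costs $\ell_v^-(a)$ if $v\in U$ and is otherwise free.

Given a solution $g$, round its labels down to $\mathcal L$. Send each active bin to an active neighbor whose original label is larger, if it has one, and otherwise to the sink. This connects all terminals at cost at most $J_\tau(g)$.

Conversely, take an in-tree. Increase the labels of its nodes slightly, so that they increase strictly toward the sink and none reaches the next element of $\mathcal L$. Let $g(v)$ be the maximum of $b(v)$ and the labels of the nodes over $v$.

At an active bin, this maximum is attained by a node whose outgoing arc is of the second or third kind. That arc pays $\ell_v^+(g(v))$, and it also pays $z$ if $v$ is a peak. For $v\in U$, the terminal arc pays at least $\ell_v^-(g(v))$. Hence $J_\tau(g)$ is at most the cost of the tree. ∎
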